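# Nearest neighbor classification of Poisson paths on an infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a bounded time interval, the $k$-nearest neighbor classifier with the $L^1$ distance learns any label attached to a Poisson path. We ask what happens when the path is observed forever and the distance is discounted in time. For regular discounts we find two different sharp thresholds. The classifier is consistent for every label if and only if the discount is at least exponential. Otherwise its error can come arbitrarily close to 1 while the Bayes error is 0, because the neighbors of a Poisson path have too few close pairs of jumps. Lebesgue's density theorem requires more: it holds if and only if the discount rate grows at least like a power of time. Under exponential discounting, every label is therefore learned although the density theorem fails.

**Key-words:** Classification, Consistency, Poisson process, Differentiation of measures

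## 1 General definitions and results about Poisson paths

Consider a pair $(X,Y)$, where $X$ has law $\mu$ on a separable metric space $(\mathcal F,d)$ and $Y\in\{0,1\}$. Put $\eta(x)=\mathbb P(Y=1|X=x)$. Given $n$ independent copies of the pair, the nearest neighbor classifier $g_n$ takes a majority vote among the $k$ sample points $X_{(1)}(x),\dots,X_{(k)}(x)$ closest to $x$. We always suppose that $k=k_n\to\infty$ and $k/n\to0$.

Write $L_n$ for the error probability given the sample and $L^*$ for the Bayes error. The classifier is *consistent* if $\mathbb E[L_n]\to L^*$. We shall use the classical bound (see the proof of Theorem 2 in [2])

$$0\le \mathbb E[L_n]-L^*\le \frac2{\sqrt k}+2\,\mathbb E\Big[\frac1k\sum_{i=1}^k|\eta(X_{(i)}(X))-\eta(X)|\Big].\tag{1}$$

Let $B_{x,r}$ be the closed ball, and $A_rf(x)$ the $\mu$-average of $f$ on it. Cérou and Guyader [2] consider two hypotheses.

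**Hypothesis $(\mathcal H)$ (Besicovitch condition).** As $r\to0$, $A_r|\eta-\eta(x)|(x)\to0$ in $\mu$-probability.

**Hypothesis $(\mathcal H')$ ($\mu$-continuity).** The same convergence holds for $\mu$ almost every $x$.

Their argument proves consistency under $(\mathcal H')$. It was first stated under $(\mathcal H)$, but Pestov [7], following a correction by Cérou, showed that $(\mathcal H)$ is not sufficient in general.

The main example of [2] is the Poisson process on $[0,1]$ with the $L^1$ distance. Each path has finitely many jumps, and the space is $\sigma$-finite dimensional. We remove this finiteness by letting the process run forever.

From now on, $\mu$ is the law of the Poisson process of intensity 1 on $[0,\infty)$. Fix a positive $C^1$ weight $w$ with integral 1. Let $\mathcal F$ be the set of unbounded counting paths in $L^1(w)$, with

$$d(x,z)=\int_0^\infty|x(t)-z(t)|\,w(t)\,dt .$$

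Set
$$W(t)=\int_t^\infty w,\qquad \theta(t)=W(t)/w(t).$$
Thus $1/\theta=-(\log W)'$ is the discount rate. We assume throughout:

**Hypothesis $(\mathcal R)$ (Regular discount).** The function $\theta$ is monotone for large $t$, satisfies $|\theta'(t)|\le C\theta(t)/(1+t)$, and $\limsup_{t\to\infty}\theta(t)/t<1$.

The last condition gives $\int W<\infty$, so that $\mu(\mathcal F)=1$.

**Example.** Theorems 1 and 2 below give the following table, where "yes" means "for every $\eta$".

| $W(t)$ | Consistency | $(\mathcal H)$ | $(\mathcal H')$ |
|---|---|---|---|
| $(1+t)^{-\alpha}$, $\alpha>1$ | no | no | no |
| $\exp(1-(1+t)^\alpha)$, $0<\alpha<1$ | no | no | no |
| $e^{-\alpha t}$, $\alpha>0$ | yes | yes | no |
| $\exp(1-(1+t)^\alpha)$, $\alpha>1$ | yes | yes | yes |

## 2 Consistency on an infinite horizon

**Theorem 1 (Threshold for consistency).**

1. *If $\theta$ is bounded, then for every $\eta$ the nearest neighbor classifier is consistent and $(\mathcal H)$ holds.*
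2. *If $\theta$ is unbounded, then $(\mathcal H)$ fails for some $\eta$. For every $\gamma>0$ and every sequence $(k_n)$, there is a Borel set $E$ such that the label $Y=\mathbb 1_E(X)$ gives $L^*=0$ and $\limsup\mathbb E[L_n]\ge1-\gamma$.*
3. *If $\theta(t)\ge t^c$ for some $c>0$ and all large $t$, then for every $\gamma>0$ there is a Borel set $E$ with $\mu(E)<\gamma$ and $A_r\mathbb 1_E\to1$ almost everywhere. For this label, $\liminf\mathbb E[L_n]\ge1-\gamma$ for all sequences $(k_n)$.*

Below, $c$ and $C$ are positive constants which depend only on $w$ and may change from line to line. By $(\mathcal R)$, $\theta'$ is bounded, $\theta(t)\ge c(1+t)^{-C}$, and $\theta$ varies by a bounded factor on each interval $[t,2t]$.

### 2.1 The measure of small balls

If $t_1<t_2<\cdots$ are the jump times of $x$, put $x_i=W(t_i)$. Writing a path as the sum of the indicators $\mathbb 1_{[t_i,\infty)}$, we get

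$$d(x,z)=\sum_i|x_i-z_i|.\tag{2}$$

So we identify paths with decreasing sequences in $\ell^1$. Under $\mu$, the $x_i$ form a Poisson process on $(0,1)$ whose intensity $\varphi$ satisfies $\varphi(W(t))=\theta(t)/W(t)$. Since $(\log w)'=-(1+\theta')/\theta$,

$$|\log\varphi(u)-\log\varphi(v)|\le C|\log u-\log v|.\tag{3}$$

The first coordinate has a density given the others. Hence $V(x,r)=\mu(B_{x,r})$ is continuous in $r$, and distance ties have probability zero. For $0<q<1$, let $R_q(x)$ be the smallest $r$ with $V(x,r)=q$. Conditioning on the distance to the $(k+1)$-th neighbor gives, for $f\ge0$,

$$\mathbb E\Big[\frac1k\sum_{i=1}^kf(X_{(i)}(x))\Big]=\mathbb E\big[A_{R_U(x)}f(x)\big].\tag{4}$$

Here $U$ is the $(k+1)$-th smallest of $n$ independent uniform variables, so $nU/k\to1$ in probability.

**Levels.** Define $s_j$ by $W(s_j)=e^{-j}$. The *level* $j$ is always taken large enough, and we write $s$ for $s_j$. Since $j=\int_0^s1/\theta$, we have $j\le s^a$ for some integer $a$. Consequently
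$$\sum_j s_j^{-2a}<\infty.$$
Also $s_{j+1}\le es_j$, because $\theta(t)\le t$ for large $t$. Put

$$D=2a+2,\qquad r_j=e^{-j}s_j^{-D},\qquad\text{so that}\qquad e\le r_j/r_{j+1}\le e^{D+1}.$$

At level $j$, the *head* $x^\circ=(x_1,\dots,x_N)$ consists of the points above $e^{-j}$, that is, of the jumps before time $s$. The remaining points form the *tail* $x'$. Head and tail are independent. We denote the law of the tail by $\nu_j$. On decreasing $N$-tuples, the head has Lebesgue density
$$\Phi(x)=e^{-s}\prod_{i\le N}\varphi(x_i).$$

Call $j$ *thin* if $\theta(s)\le s^{1/4}$, and *thick* otherwise. Put $K_j=(1+\theta(s))\log^3s$ for thin levels, so that $K_j\le\sqrt s$. For thick levels put $K_j=s^{C_0}$, with $C_0$ a large constant. The next lemma is proved in the appendix.

**Lemma 1 (Regular paths).** *Almost every $x$ is $j$-regular for all large $j$, in the following sense:*

- *(a) $s/2\le N\le2s$, and the numbers $1,x_1,\dots,x_N,e^{-j}$ are at least $20r_j$ apart;*
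- *(b) $x_1'\le e^{-j}-20r_j$ and $\nu_j(B_{x',\,r_js^{-3}})\ge e^{-K_j}$.*

Let (a′) be condition (a) with 10 in place of 20, and suppose that $x$ satisfies (a′) and (b). Any $z$ with $\sup_i|z_i-x_i|\le8r_j$ has a head of the same length $N$. Moreover, the $\ell^1$ ball of radius $8r_j$ around $x^\circ$ in $\mathbb R^N$ consists of possible heads, and by (3), $\Phi$ varies on it by a factor $1+O(s^{-D})$. So for $r\le8r_j$ and $f\geq0$,

$$\int_{B_{x,r}}f\,d\mu=(1+o(1))\,\Phi(x)\int\nu_j(dz')\int_{\|z^\circ-x^\circ\|_1\le r-d(x',z')}f(z^\circ,z')\,dz^\circ,\tag{5}$$

uniformly as $j\to\infty$. In particular,

$$V(x,r)=(1+o(1))\,\Phi(x)\frac{(2r)^N}{N!}Z(x,r),\qquad Z(x,r)=\int\Big(1-\frac{d(x',z')}r\Big)_+^N\nu_j(dz').\tag{6}$$

Condition (b) gives

$$\tfrac12e^{-K_j}\le Z(x,r)\le1\qquad\text{for } r_j/s\le r\le8r_j.\tag{7}$$

The tail of a point drawn from $\mu(\cdot|B_{x,r})$ has law $(1+o(1))\pi$, where
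$$\pi(dz')=Z(x,r)^{-1}\big(1-d(x',z')/r\big)_+^N\,\nu_j(dz').$$

The radius $R_q(x)$ depends on $x$, and this is why $(\mathcal H)$ alone does not yield consistency. Define $j_q(x)$ as the level $j$ with $r_{j+1}<R_q(x)\le r_j$. It tends to infinity almost surely as $q\to0$. We show that the head nearly determines it.

Define $\rho_j(x)$ by $\Phi(x)(2\rho_j(x))^N/N!=q$. Let $\Gamma_j=\Gamma_j(q)$ be the set of $x$ which satisfy (a′) and $r_{j+1}/2\le\rho_j(x)\le2r_j$. This event depends only on the head.

**Lemma 2 (Locating the level).** *The following holds for all $q$ and all thin levels $j\ge j_0$, with $j_0$ independent of $q$.*

1. *If $x\in\Gamma_j$ satisfies (b), then $|j-j_q(x)|\le2$. Moreover $\sum_{j\ge j_0,\ j\text{ thin}}\mu(\Gamma_j)\le10$.*
2. *If $x$ is $j$-regular, $j_q(x)=j$ and $d(x,z)\le2r_j$, then $z\in\Gamma_j$ and $R_q(x)=(1+O(s^{-1/2}))\rho_j(z)$.*

**Proof.** In the first case, (6), (7) and $K_j\le\sqrt s$ give $V(x,\rho_j/2)<q<V(x,2\rho_j)$. Hence $r_{j+1}/4\le R_q(x)\le4r_j$, which forces $|j-j_q(x)|\le2$. So each $x$ is in this situation for at most five levels. Condition (b) is independent of $\Gamma_j$ and has probability at least $1/2$, which gives the bound on the sum.

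In the second case, (6) gives $(\rho_j(z)/R_q(x))^N=(1+o(1))Z(x,R_q(x))$, and we apply (7). The head of $z$ satisfies (a′) because that of $x$ satisfies (a). ∎

### 2.2 Exponential and faster discounts

**Proof of Theorem 1, part 1.** Since $\theta$ is bounded, all large levels are thin. Put $\varepsilon=r_j/s$. For $\lambda>0$ and a tail $y$ with exactly $\ell$ points above $\varepsilon$, let

$$P_\lambda(y)=\exp\Big(-\int_\varepsilon^{e^{-j}}\varphi\Big)\prod_{i\le\ell}\frac{2\varphi(y_i)}\lambda .$$

Fix $\gamma>0$. Lemma 5 in the appendix provides $c_\gamma>0$ and sets $G_j$ with $\nu_j(G_j)\ge1-\gamma$ such that, for $j$-regular $x$ with $x'\in G_j$,

$$\ell\le\log^2s\qquad\text{and}\qquad Z(x,r)\ge c_\gamma P_{N/r}(x')\quad\text{for } r_{j+1}\le r\le r_j.\tag{8}$$

*Step 1: an integral bound.* For every tail $z'$ and every $\lambda>0$,

$$\int\frac{e^{-\lambda d(y,z')}}{P_\lambda(y)}\,\nu_j(dy)\le2.\tag{9}$$

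Indeed, put $p_i=\frac12e^{-\lambda(z_i'-\varepsilon)_+}$ and consider the tails $y$ with a given $\ell$. The intensity $\varphi$ cancels from the integrand. Drop the ordering of $y_1,\dots,y_\ell$. Each of these coordinates then contributes
$$\int_\varepsilon^{e^{-j}}\frac\lambda2e^{-\lambda|u-z_i'|}\,du\le1-p_i.$$
Since $y_{\ell+1}\le\varepsilon$, the remaining coordinates contribute at most $2p_{\ell+1}$. Finally $\sum_{\ell\ge0}p_{\ell+1}\prod_{i\le\ell}(1-p_i)\le1$.

*Step 2: no path is a neighbor too often.* Let $\Omega_q$ be the set of $x$ which are $j$-regular for all $j\ge j_1$, satisfy $j_q(x)\ge j_1$, and whose tail at level $j_q(x)$ lies in $G_{j_q(x)}$. Take $j_1$ large and then $q$ small. By Lemma 2 and independence,
$$\mu(\Omega_q^c)\le2\gamma+\sum_{j\geq j_1}\mu(\Gamma_j)\nu_j(G_j^c)\le12\gamma .$$
We claim that, for every $z$,

$$\mu\{x\in\Omega_q:\ d(x,z)\le R_q(x)\}\le C_\gamma\,q.\tag{10}$$

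Suppose that $x$ and $y$ belong to this set, with $j=j_q(x)\le j_q(y)$. Then $d(x,y)\le2r_j$, so Lemma 2 gives $y\in\Gamma_j$ and then $j_q(y)\le j+2$. It is therefore enough to treat one level $j$.

For the points $x$ of this level, $N$ is the length of the head of $z$, and $R=R_q(x)$ equals $(1+O(s^{-1/2}))\rho_j(z)$. So there is $\lambda$, independent of $x$, with $1-Cs^{-1/2}\le\lambda R/N\le1$. As $\ell\le\log^2s$, we have $P_{N/R}(x')\ge P_\lambda(x')/2$. Now (6) and (8) give

$$\Phi(z)\frac{(2\|x^\circ-z^\circ\|_1)^N}{N!}\le\Phi(z)\frac{(2R)^N}{N!}e^{-\lambda d(x',z')}\le C_\gamma\,q\,\frac{e^{-\lambda d(x',z')}}{P_\lambda(x')}.$$

For fixed $x'$, this confines $x^\circ$ to an $\ell^1$ ball around $z^\circ$. Since $\Phi(x)\le2\Phi(z)$, the heads concerned have probability at most twice the right-hand side. Integrating in $x'$ with (9) proves (10).

*Step 3: conclusion.* Put $b(q)=\int A_{R_q(x)}|\eta-\eta(x)|(x)\,\mu(dx)$, and let $f:\mathcal F\to[0,1]$ be continuous. By (10) and Fubini's theorem,
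$$\int_{\Omega_q}A_{R_q(x)}|\eta-f|(x)\,\mu(dx)\le C_\gamma\|\eta-f\|_{L^1(\mu)}.$$
Since $R_q\to0$ almost everywhere,
$$\limsup_{q\to0}b(q)\le12\gamma+(C_\gamma+1)\|\eta-f\|_{L^1(\mu)}.$$
Let $f$ approach $\eta$, and then let $\gamma\to0$. We get $b(q)\to0$, and consistency follows from (1) and (4).

For a fixed radius $r\in(r_{j+1},r_j]$, let $\Omega$ be the set of $j$-regular $x$ with $x'\in G_j$. Integrating first over the head, and using (6), (8) and (9) with $\lambda=N/r$, we obtain for every $z$
$$\int_{\Omega\cap B_{z,r}}\frac{\mu(dx)}{V(x,r)}\le C_\gamma.$$
The same approximation argument now proves $(\mathcal H)$. ∎

### 2.3 Slower discounts

A neighbor of $x$ is obtained by moving the jumps of $x$ slightly while keeping their order. This constraint pushes close jumps apart, by an amount that we now compute.

For a large number $L$, put
$$h=L^{-0.9},\qquad\Delta=L^{-0.75}.$$
A gap between consecutive points is *short* if it is at most $h$. A *triple* consists of three consecutive points within an interval of length $6\Delta$. A family of gaps $(g_i)$ is *typical* if
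$$\#\{i:g_i\le y\}\le1.1\,L\max(y,h)\qquad\text{for all }y>0.$$

**Lemma 3 (The factor $\log2$).** *Let $L^{0.8}/10\le\beta\le10L^{0.8}$. Take at most $2L$ pairs of points whose gaps form a typical family. Move the points by independent variables with density $\frac\beta2e^{-\beta|y|}$, conditioned on each pair keeping its order. Except with probability $e^{-L^c}$, no point moves by more than $\Delta$, and at most $0.8Lh$ pairs end with a short gap.*

**Proof.** Each pair is conditioned on an event of probability at least $1/2$. So a given point moves by more than $\Delta$ with probability at most $2e^{-\beta\Delta}$.

The difference of two standard Laplace variables has density $f(y)=\frac14(1+|y|)e^{-|y|}$. Let $F$ be its distribution function. As $|(\log f)'|\le1$, a gap $g$ becomes short with probability at most $he^{\beta h}H(g)$, where
$$H(g)=\frac{\beta f(\beta g)}{F(\beta g)},\qquad\int_0^\infty H=\log\frac{F(\infty)}{F(0)}=\log2 .$$
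The function $H$ decreases from $H(0)=\beta/2$. Hence
$$\sum_iH(g_i)\le1.1L\int_0^\infty(y+h)(-H'(y))\,dy=1.1L(\log2+\beta h/2).$$
Since $\beta h\to0$, the mean number of short gaps is below $0.77Lh$ for large $L$. The pairs are independent and $Lh=L^{0.1}$, so Chernoff's bound concludes. ∎

By contrast, a Poisson path has about $Lh$ short gaps in a window of length $L$.

Suppose now that $\theta$ is unbounded. It is then eventually nondecreasing and tends to infinity. At level $j$, put $L=\theta(s)^{1/2}$ and $S=S(z')=r-d(x',z')$.

**Lemma 4 (Neighbors are atypical).** *For all large $j$ and all integers $m\ge0$, there are sets of tails $E_{j,m}$ and $T_{j,m}$ with $\nu_j(E_{j,m})+\nu_j(T_{j,m}^c)\le e^{-L^c}$ and the following property. If $x$ is $j$-regular, $x'\in T_{j,m}$ and $r_{j+1}<r\le r_j$, then*
$$\pi\big(e^{-m-1}r_j<S\le e^{-m}r_j,\ z'\notin E_{j,m}\big)\le e^{-L^c}.$$

**Proof.** Since $w(s+2)\ge w(s)/2\ge r_js^{D-1}/2$, there is $\tau>s+2$ with $w(\tau)=L^{0.8}e^{-m}r_j/s$. Write $I_u=[\tau-u,\tau+L+u]$. On $I_2$ we have $\theta\ge L^2$, and so $w=(1+O(1/L))w(\tau)$. Note also that $N\ge L^2/2$.

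We define the two sets as follows.

- A tail is in $E_{j,m}$ if it has at most $0.9Lh$ short gaps in $I_0$, or more than $L^{0.02}$ jumps in some unit subinterval of $I_2$.
- A tail is in $T_{j,m}$ if, in $I_2$, it has at most $2L$ jumps, typical gaps, and at most $L^{0.05}$ triples.

Gaps are measured here in time. Lemma 6 in the appendix gives the bounds on $\nu_j$.

Let $\Sigma$ be the event to be estimated. On $\Sigma$,

$$L^{0.8}/2\le Nw(\tau)/S\le2eL^{0.8}.\tag{11}$$

Denote the jump times of $x$ and $z$ by $t_i$ and $v_i$. Under $\nu_j$, finitely many of the $v_i$, given all the others, are uniform subject to the order constraints.

*Step 1: the jumps are matched.* Put $\delta=L^{-0.78}$. Call $i$ *loose* if $v_i\in I_1$, $|v_i-t_i|\ge\delta$, and the next jump of $z$ in the direction of $t_i$ is more than $\delta$ away from $v_i$.

Move a loose $v_i$ by $\delta$ towards $t_i$. This map is injective up to a null set and preserves $\nu_j$. It increases $S$ by at least $\delta w(\tau)/2$. By (11), on $\Sigma$ it multiplies the density of $\pi$, which is proportional to $S^N$, by at least $\exp(L^{0.02}/8)$. In the image, $v_i$ is one of at most $L^2$ jumps in $I_2$. Summing over $i$ gives
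$$\pi(\Sigma,\ \text{some index is loose})\le L^2\exp(-L^{0.02}/8).$$

Suppose that $z'\in\Sigma$ has no loose index. Then $|v_i-t_i|\le\Delta$ whenever $v_i\in I_{1/2}$. Indeed, if $t_i>v_i+\Delta$, we find successively $v_{i+1}\le v_i+\delta$, $v_{i+2}\le v_i+2\delta$, and so on. This produces $\lfloor\Delta/\delta\rfloor=\lfloor L^{0.03}\rfloor$ jumps in an interval of length $\Delta$, which is excluded on $\Sigma$. The case $t_i<v_i-\Delta$ is symmetric.

*Step 2: the short gaps are counted.* The indices with $v_i\in I_{1/2}$ now form an interval $[i_0,i_1]$ of indices of jumps of $x$ in $I_2$. There are at most $4L^2$ such intervals. Fix one, and work on the event that $|v_i-t_i|\le\Delta$ for $i_0\le i\le i_1$.

Select the pairs $(i,i+1)$ strictly inside this interval for which $t_{i+1}-t_i\le3\Delta$ and both adjacent gaps of $x$ exceed $3\Delta$. These pairs are disjoint, and there are at most $3.3L\Delta$ of them. Every short gap of $z$ in $I_0$ comes from a selected pair, from a triple of $x$, or from an end of the interval. So on $\Sigma$, more than $0.8Lh$ selected pairs have a short gap in $z$.

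Condition on all unselected jump times. The only order constraints left are those within the pairs. Write $S=S_0-d_1$, where $S_0$ is now fixed and
$$d_1=(1+O(1/L))\,w(\tau)\sum_{\text{selected}}|v_i-t_i|,\qquad\sum_{\text{selected}}|v_i-t_i|\le7L\Delta^2=7L^{-1/2}.$$
If the conditioning is compatible with $\Sigma$, then (11) gives $Nd_1/S_0=O(L^{0.3})$, and $\beta=Nw(\tau)/S_0$ is in the range of Lemma 3. Therefore
$$(1-d_1/S_0)^N=(1+o(1))\exp\Big(-\beta\sum_{\text{selected}}|v_i-t_i|\Big).$$
The conditional law is thus at most twice the law of Lemma 3, which gives probability at most $e^{-L^c}$ to the event in question. Summing over the intervals and decreasing $c$ completes the proof. ∎

**Proof of Theorem 1, parts 2 and 3.** Put $m_j=D+2+\lceil2K_j/s\rceil$. For $j$-regular $x$ and $r_{j+1}<r\le r_j$, (7) gives
$$\pi(S\le e^{-m_j}r_j)\le2e^{K_j-(m_j-D-1)N}\le2e^{-s/2}.$$
Let $E_j=\bigcup_{m<m_j}E_{j,m}$ and $T_j=\bigcap_{m<m_j}T_{j,m}$, regarded as sets of paths, and put $\delta_j=m_je^{-L^c}$. Then $\mu(E_j)+\mu(T_j^c)\le\delta_j$.

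On thin levels $m_j\le D+3$, and on thick levels $L\ge s^{1/8}$. So $\delta_j\to0$, and $\delta_j$ is summable over the thick levels. By Lemma 4,

$$A_r\mathbb 1_{E_j}(x)\ge1-o(1)\quad\text{uniformly for }j\text{-regular }x\in T_j\text{ and }r_{j+1}<r\le r_j.\tag{12}$$

Take for $E$ the union of the $E_j$ over infinitely many levels with $\sum\delta_j<\gamma$. By the Borel–Cantelli lemma, $A_{r_j}\mathbb 1_E\to1$ almost everywhere along these levels. For $\gamma<1$, this disproves $(\mathcal H)$.

If $\theta(t)\ge t^c$, the whole sequence $(\delta_j)$ is summable, and we may take all large levels. Then $A_r\mathbb 1_E\to1$ almost everywhere. By (4), $g_n(X)=1$ with probability tending to 1, which proves part 3.

To finish part 2, choose $J(q)\to\infty$ so slowly that $\mu(j_q<J(q))\to0$ as $q\to0$. Put
$$E(q)=\bigcup_{j\ge J(q),\ j\text{ thick}}E_j\ \ \cup\bigcup_{j\ge J(q),\ j\text{ thin}}(\Gamma_j(q)\cap E_j).$$
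By Lemma 2 and the independence of head and tail,
$$\mu(E(q))\le\sum_{j\ge J(q),\ j\text{ thick}}\delta_j+10\sup_{j\ge J(q)}\delta_j\longrightarrow0.$$
The same computation with $T_j^c$ in place of $E_j$ shows that $X\in T_{j_q(X)}$ with probability tending to 1. Hence (12) and the second part of Lemma 2 give $A_{R_q(X)}\mathbb 1_{E(q)}(X)\to1$ in probability.

Let $q_n=2k_n/n$, and let $E$ be the union of the $E(q_n)$ along a subsequence with $\sum\mu(E(q_n))<\gamma$. With probability tending to 1 we have $q_n/4\le U\le q_n$, and then
$$A_{R_U(X)}\mathbb 1_{E^c}(X)\le4A_{R_{q_n}(X)}\mathbb 1_{E^c}(X).$$
By (4), $\mathbb P(g_n(X)=1)\to1$ along the subsequence, whereas $\mathbb P(Y=1)<\gamma$. ∎

## 3 The $\mu$-continuity condition

**Theorem 2 (Threshold for the density theorem).** *Hypothesis $(\mathcal H')$ holds for every $\eta$ if and only if $\theta(t)=O(t^{-c})$ for some $c>0$. Otherwise, for every $\gamma>0$, there is a Borel set $E$ with $\mu(E)<\gamma$ and*
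$$\limsup_{r\to0}\frac{\mu(E\cap B_{x,r})}{\mu(B_{x,r})}=1\qquad\text{for }\mu\text{ almost every }x.$$

### 3.1 Sufficiency

We use two results on the centered maximal operator over $\ell^1$ balls.

- For Lebesgue measure on $\mathbb R^N$, its norm on $L^2$ is bounded independently of $N$. Bourgain [1] proved this for all symmetric convex bodies.
- For any finite Borel measure on $\mathbb R^m$, its norm on $L^2$ is bounded in terms of $m$ only. This follows by interpolation from Besicovitch's covering theorem [4, §2.8].

**Proof.** Assume $\theta(t)=O(t^{-c})$, and let $f:\mathcal F\to[0,1]$ be Borel. We show that $A_rf\to f$ almost everywhere. Applied to the functions $|\eta-u|$ with $u\in[0,1]$ rational, this gives $(\mathcal H')$.

At level $j$ we treat all radii $r\in[r_j/s,r_j]$. Put $\omega=r_js^{-3}$. For $j$-regular $x$,

$$\int(r+\omega-d(x',z'))_+^N\,\nu_j(dz')\le(1+o(1))\int(r-\omega-d(x',z'))_+^N\,\nu_j(dz').\tag{13}$$

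Indeed, the ratio of the integrands tends to 1 where $d(x',z')\le r/2$. The rest of the left side is at most $(0.6r)^N$, while the right side is at least $r^Ne^{-\sqrt s}/2$.

Choose powers of two $\alpha_j\in(\omega/8s,\omega/4s]$ and $\beta_j\in[e^{-j},2e^{-j})$. Since $\varphi(u)\le C/u$, the exponential formula for Poisson processes gives $\int\exp(\sum_i\min(z_i'/\alpha_j,1))\,d\nu_j\le s^C$. Hence

$$\nu_j\Big(\sum_i\min(z_i',\alpha_j)>s\alpha_j\Big)\le e^{-s/2}.\tag{14}$$

*Step 1: reduction to martingale increments.* For $\alpha$ a power of two, let $[z]_\alpha$ be obtained by rounding each coordinate of $z$ down to a multiple of $\alpha$. Put $f_\alpha=\mathbb E[f\,|\,[X]_\alpha]$. As $\alpha\downarrow0$, this martingale converges to $f$ almost everywhere.

Let $x$ be $j$-regular, and let $B'=\{z:d(x,[z]_{\alpha_j})\le r\}$. A point $z$ of $B_{x,r}\cup B'$ has a head of length $N$ within $r+\omega$ of $x^\circ$. Outside the event in (14), it also satisfies $d(z,[z]_{\alpha_j})\le3s\alpha_j\le\omega$. So (6), (7), (13) and (14) give $\mu(B_{x,r}\triangle B')=o(V(x,r))$. As $f$ and $f_{\alpha_j}$ have the same integral on $B'$,
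$$A_rf(x)=A_rf_{\alpha_j}(x)+o(1).$$

By (3), the mean number of points of $X$ within $r_j$ of a positive multiple of $\beta_j$ is at most $Csr_j/\beta_j\le Cs^{1-D}$. This is summable in $j$. So for almost every $x$ and all large $j$, $f_{\beta_j}$ is constant on $B_{x,r_j}$, and

$$|A_rf(x)-f_{\beta_j}(x)|\le A_r|f_{\alpha_j}-f_{\beta_j}|(x)+o(1).\tag{15}$$

*Step 2: a maximal inequality at one level.* The number of tail points above $\alpha_j$ is Poisson with mean $O(s^{-c}\log s)$. Fix an integer $m$ so large that the probability of having more than $m$ such points is summable in $j$. Let $\Omega_j$ be the set of $j$-regular $x$ with $\sum_{i>m}x_i'\le\omega/4$. By (14), almost every $x$ lies in $\Omega_j$ for all large $j$.

Map a tail $z'$ to $(z_1',\dots,z_m',\sum_{i>m}z_i')\in\mathbb R^{m+1}$, and let $d^*$ be the $\ell^1$ distance between images. For $x\in\Omega_j$,
$$d^*(x',z')\le d(x',z')\le d^*(x',z')+\omega.$$
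Let $M'$ be the maximal operator for $\nu_j$ and $d^*$. By Besicovitch's theorem, its norm on $L^2(\nu_j)$ is bounded in terms of $m$.

Let $M^\circ$ be the Lebesgue maximal operator in the head variable, with radii at most $r_j$, set to zero at heads which violate (a). Since $\Phi$ varies by a factor at most 2 on these balls, Bourgain's theorem applied to $F\Phi^{1/2}$ gives $\|M^\circ F\|_{L^2(\mu)}\le C\|F\|_{L^2(\mu)}$.

For $F\ge0$ and $x\in\Omega_j$, (5) and (13) yield
$$A_rF(x)\le C\,\frac{\int(r-d^*(x',z'))_+^N\,M^\circ F(x^\circ,z')\,\nu_j(dz')}{\int(r-d^*(x',z'))_+^N\,\nu_j(dz')}\le C\,M'M^\circ F(x).$$
The last inequality holds because the kernel is a mixture of indicators of $d^*$-balls. Therefore

$$\int_{\Omega_j}\sup_{r_j/s\le r\le r_j}(A_rF)^2\,d\mu\le C\|F\|_{L^2(\mu)}^2.\tag{16}$$

*Step 3: summation over levels.* Take levels $j_{l+1}=j_l+\lfloor\frac12\log s_{j_l}\rfloor$. As $\theta$ is bounded, $s_{j_{l+1}}/s_{j_l}\to1$. So the intervals $[r_{j_l}/s_{j_l},r_{j_l}]$ cover all small radii. Moreover $\beta_{j_{l+K}}\le\alpha_{j_l}$ for $K=3D+15$. By orthogonality of martingale increments,
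$$\sum_l\|f_{\alpha_{j_l}}-f_{\beta_{j_l}}\|^2_{L^2(\mu)}\le K.$$
With (16), this shows that along these levels the right side of (15) tends to 0 almost everywhere, uniformly in $r$. ∎

### 3.2 Necessity

If $\theta$ is unbounded, the required set was built just after (12). Suppose that $\theta$ is bounded, but is not $O(t^{-c})$ for any $c>0$. We apply Lemma 3 to rare clusters of jumps.

**Proof.** *Step 1: a finite model.* Fix a large integer $L$, and put $\beta=L^{0.8}$. Among configurations of $L$ points in $(0,L)$, let $\mathcal T$ consist of those with typical gaps, no triple, and no point within $\Delta$ of an endpoint. Let $\mathcal E$ consist of those with at most $0.8Lh$ short gaps.

For $y\in\mathcal T$, let $Q_y$ be the law on ordered $L$-tuples of reals with density proportional to $e^{-\beta\|\cdot-y\|_1}$. To generate it, move the pairs with gap at most $3\Delta$ as in Lemma 3, move the other points by independent Laplace variables, and condition on the whole order being kept. Before this last conditioning, all displacements are at most $\Delta$ with probability tending to 1. In that case the order is kept, the points stay in $(0,L)$, and only the pairs can give short gaps.

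By Lemmas 3 and 6, there are therefore positive numbers $\gamma_L\to0$ such that $Q_y(\mathcal E)\ge1-\gamma_L$ for all $y\in\mathcal T$, while $\mathcal E$ and $\mathcal T^c$ have probability at most $\gamma_L$ for independent uniform points.

*Step 2: copies of the model.* Keep $L$ fixed and let $j\to\infty$. Put $\lambda_j=2s/r_j$ and $u_j=\lambda_j^{-1}\log^5s$. Identify $(0,L)$ with an interval $J_j\subset(0,e^{-j})$ through the map $y\mapsto u_j+\beta y/\lambda_j$.

Let $p_j$ be the probability that $X$ has exactly $L$ points in $J_j$. Let $E_j$ be the event that the points in $J_j$ form an element of $\mathcal E$. Let $T_j$ be the event that they form an element of $\mathcal T$, and that no other point lies within $3\lambda_j^{-1}\log^4s$ of $J_j$. By (3), for large $j$,
$$\mu(E_j)\le2\gamma_Lp_j,\qquad\mu(T_j)\ge p_j/2,\qquad p_j\asymp\big(\theta(s)/\log^5s\big)^L,$$
with constants depending on $L$ in the last relation. Since $u_j/u_{j+1}\ge e$, the events $T_j$ depend on disjoint intervals, and so they are independent.

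There are arbitrarily large $t$ with $\theta(t)\ge t^{-1/(2L)}$, and $[t,2t]$ contains at least $ct$ of the times $s_j$. Hence $\sum_jp_j=\infty$.

Let $x\in T_j$ be $j$-regular, and take $r=N/\lambda_j\in[r_j/4,r_j]$. By (7),
$$\pi\big(\lambda_jd(x',z')>\log^4s\big)\le2\exp(K_j-\log^4s)\to0.$$
Write $d(x',z')=d_0+d_1$, where $d_1$ is the contribution of the $L$ indices of the cluster. Condition on the other coordinates, and on $\lambda_jd_0\le\log^4 s$ and $\lambda_jd_1\le\log^4s$. The other points then stay outside $J_j$ and do not constrain the cluster. On ordered tuples, the conditional density of the cluster is proportional to $(1+o(1))e^{-\lambda_jd_1}$. Its law is thus within $o(1)$ of the model law in total variation. For large $j$ we obtain
$$A_r\mathbb 1_{E_j}(x)\ge1-2\gamma_L.$$

*Step 3: the set $E$.* Choose a sequence of values of $L$ with $\sum\gamma_L^{1/2}<\gamma/4$. For each of them, choose a finite set of levels $j\ge L$, large enough for Step 2, with
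$$\gamma_L^{-1/2}\le\sum p_j\le2\gamma_L^{-1/2}.$$
Let $E$ be the union of all the corresponding sets $E_j$. Then $\mu(E)\le4\sum\gamma_L^{1/2}<\gamma$.

For a given $L$, the probability that none of the chosen $T_j$ occurs is at most $\exp(-\gamma_L^{-1/2}/2)$, which is summable. The Borel–Cantelli lemma and Lemma 1 complete the proof. ∎

## 4 Discussion

### 4.1 Between the two thresholds

For $w(t)=e^{-t}$, the measure $\mu$ is the Poisson process of intensity $du/u$ on $(0,1)$, listed in decreasing order in $\ell^1$. Every label is learned, but this cannot be deduced from $(\mathcal H')$. The same holds for some superexponential discounts, such as $\theta(t)=1/\log(e+t)$. Measures separating $(\mathcal H)$ from $(\mathcal H')$ were known (see [7]). Here the separation occurs for a standard process, and the classifier is consistent for all labels.

**Remark.** In this regime, take $Y=\mathbb 1_E(X)$ with $E$ from Theorem 2, and let $(k_n)$ be nondecreasing. For small $q$, the interval $[q/4,q/2]$ contains some $k_n/n$. So (4) gives $\limsup_n\mathbb P(g_n(x)=1)=1$ for almost every $x$. The mean error tends to 0, and yet almost every path outside $E$ is misclassified with probability tending to 1 along its own sequence of sample sizes.

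### 4.2 Related results

The classifier is universally consistent on a complete separable space exactly when the space is $\sigma$-finite dimensional in the sense of Nagata [2, 3, 7]. This settles the question for all measures at once. It does not decide it for a given measure on $\ell^1$.

Inequality (10) is a form of Stone's domination condition [10], valid once a small set of queries has been discarded. Györfi, Pestov, Walk and Weiss [5] study such bounds on neighborhoods of fixed mass, and ask how to verify them for explicit functional data. We do not claim their $L^2$ bound, which concerns all queries.

The closest earlier results for a fixed measure concern Gaussian laws on Hilbert space. Preiss [8] constructed one with a set of measure less than 1 and density 1 almost everywhere. Part 3 of Theorem 1 shows that the Poisson process has such sets under polynomial and stretched exponential discounts. Preiss and Tišer [9] proved differentiation in measure for geometrically decreasing variances. Tišer [11] obtained almost everywhere differentiation under faster decay, and the idea of using a dimension-free maximal inequality in Section 3.1 is his. The recent preprint [12] gives a spectral condition in the Gaussian setting and proves its necessity, also by constructing small sets of large upper density. In the Poisson case, the obstruction comes from the ordering of the jumps, and their random clustering separates the two thresholds.

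Discounts which do not satisfy $(\mathcal R)$, and weighted $L^p$ distances with $p>1$, are not treated here.

## A Technical lemmas

**Proof of Lemma 1.** It suffices to show that each condition fails with probability $O(s^{-2a})$. This is clear for the bounds on $N$, which is Poisson with mean $s$. On $[e^{-j-1},1]$ we have $\varphi\le Cse^j$. So the spacing conditions in (a) and (b) fail with probability at most $Cs\cdot r_j\cdot se^j=Cs^{-2a}$.

For the last condition, put $\omega=r_js^{-3}$. By $(\mathcal R)$ there is $\sigma>0$ such that $W(t)t^{1+\sigma}$ is eventually decreasing. In particular $\int_t^\infty W\le CtW(t)$. Hence
$$\int_{t^*}^\infty W\le\omega s^{-2a}/4$$
for $t^*=s^C$. On thin levels we may take $t^*=s+C\theta(s)\log s$, because $\theta\le C\theta(s)$ on $[s,2s]$.

Put $M=\lceil2(t^*-s)+2a\log s\rceil$. Except with probability $2s^{-2a}$, there are at most $M$ jumps in $(s,t^*]$, and the points coming from later jumps have sum at most $\omega/4$. Then $\sum_{i>M}x_i'\le\omega/4$.

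Cut each of the first $M$ coordinates into intervals of length $\omega/2M$. This divides such tails into at most $Q=(1+2Ms^{D+3})^M$ sets of diameter at most $\omega$. Those of mass less than $s^{-2a}/Q$ have total mass at most $s^{-2a}$. Finally $\log(Qs^{2a})\le K_j$ for large $j$, if $C_0$ is large enough. ∎

**Lemma 5 (Lower bound for the tail).** *Suppose that $\theta$ is bounded, and let $\gamma>0$. There is $c_\gamma>0$ such that, for all large $j$, (8) holds on a set $G_j$ with $\nu_j(G_j)\ge1-\gamma$.*

**Proof.** Let $\theta^*=\sup\theta$, so that $\varphi(u)\le\theta^*/u$. Put $\lambda=N/r$. Then $1/2\le\lambda\varepsilon\le C$. Write $y=x'$. For $i\le\ell$, let $e_i$ be the distance from $y_i$ to the other elements of $\{\varepsilon,y_1,\dots,y_\ell,e^{-j}\}$, and put
$$\delta_i=\min\big(e_i/3,\ \sqrt{\varepsilon y_i}/2,\ 2\varepsilon\log s\big).$$
With $\psi(u)=-\log(1-e^{-u})$, define
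$$\Xi=\sum_{i\le\ell}\Big[\psi\Big(\frac{\delta_i}{2\varepsilon}\Big)+\sqrt{\varepsilon/y_i}\Big]+\frac1\varepsilon\sum_{i>\ell}y_i .$$

We claim that $\int\Xi\,d\nu_j\le C$. The function $\psi$ is integrable on $(0,\infty)$, and its value at a minimum is at most the sum of its values at the terms. By Mecke's formula [6, Chapter 4], pairs of points contribute at most
$$C\iint_{\varepsilon<u<v}\psi\Big(\frac{v-u}{6\varepsilon}\Big)\frac{du\,dv}{uv}\le C.$$
The two endpoints contribute at most $C\varepsilon^{-1}\int_0^\infty\psi(u/6\varepsilon)\,du\le C$. The remaining terms contribute at most
$$C\int_1^\infty\big(\psi(\sqrt v/4)+v^{-1/2}\big)\frac{dv}v+C\psi(\log s)\log s+\theta^*\le C.$$
Also, $\ell$ has mean $O(\log s)$. So $G_j=\{\Xi\le2C/\gamma,\ \ell\le\log^2s\}$ has probability at least $1-\gamma$ for large $j$.

Let $y\in G_j$. In the integral defining $Z$, keep only the tails $z'$ which have exactly $\ell$ points above $\varepsilon$, satisfy $|z_i'-y_i|\le\delta_i$ for $i\le\ell$, and whose points below $\varepsilon$ have sum at most $2\theta^*\varepsilon$. The last event is independent of the others, and has probability at least $1/2$ by Markov's inequality.

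For these tails, the first $\ell$ points are automatically ordered. By (3), $\prod_{i\le\ell}\varphi(z_i')/\varphi(y_i)\ge e^{-C\Xi}$. Moreover $\lambda d(y,z')=O(\log^3s)$, so that $(1-d(y,z')/r)^N\ge\frac12e^{-\lambda d(y,z')}$. Since
$$\int_{-\delta_i}^{\delta_i}e^{-\lambda|u|}\,du\ge\frac2\lambda e^{-\psi(\delta_i/2\varepsilon)},$$
we obtain $Z(x,r)\ge ce^{-C\Xi}P_\lambda(y)$. ∎

**Lemma 6 (Gaps of a Poisson process).** *Consider a Poisson process of intensity 1 on an interval whose length is between $L$ and $L+4$. Except with probability $e^{-L^c}$:*

- *it has at most $2L$ points, and at most $L^{0.02}$ in each unit subinterval;*
- *its gaps are typical, and more than $0.9Lh$ of them are short;*
- *it has at most $L^{0.05}$ triples.*

*For $L$ independent uniform points in $(0,L)$, with probability tending to 1, the second property holds, there is no triple, and no point is within $\Delta$ of an endpoint.*

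**Proof.** The Poisson tail bound gives the first property, and shows that the number of gaps lies between $0.99L$ and $1.01L$. These gaps are the first terms of a sequence of independent standard exponential variables.

Apply Chernoff's bound at the $O(\log L)$ thresholds $1.01^ih\le2$. Outside an event of probability $C(\log L)e^{-cLh}$, for every $y>0$, at most $1.04L\max(y,h)$ of the first $\lfloor1.01L\rfloor$ variables are at most $y$. Likewise, at least $0.95Lh$ of the first $\lfloor0.99L\rfloor$ are at most $0.99h$. This gives the second property.

Separating even and odd indices bounds the number of triples by the sum of two binomial variables with mean $O(L\Delta^2)=O(L^{-1/2})$. This gives the third property.

Uniform spacings are independent exponential variables multiplied by a common factor which tends to 1 in probability. The margins above absorb this factor. The mean numbers of triples and of points near the endpoints both tend to 0. ∎
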